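# A Converse to the Entropic $e$-separation Constraints in Directed Acyclic Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic inequalities are a convenient way to refute a directed acyclic graph (DAG) with hidden variables, but they are only necessary conditions. We determine how much they miss. For every hidden variable DAG we give a finite family of entropic inequalities, extending those that Finkelstein et al. derived from $e$-separation, and we prove a converse. The relative entropy from any discrete distribution to the model equals the expected largest pointwise violation of these inequalities, up to a constant that does not depend on the cardinalities of the variables. For many independent copies, the relative entropy per copy converges to the largest violation. This holds for every graph when the latent variables may be resources of any causal theory. For ordinary latent variables it holds in a class of graphs that we call laminar, which includes the instrumental graph. Among graphs with one latent variable per district, these are the only graphs for which any formula in terms of entropies exists. As applications, we obtain tests with optimal error exponents when units interfere, and an exact formula for an asymptotic form of the minimal mediary entropy.

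## 1 Introduction

A DAG with hidden variables places many constraints on the observed data distribution, and their number grows rapidly with the cardinalities of the variables. Entropic constraints avoid this growth. Finkelstein et al. [1] showed that many of them can be read from the graph: if deleting a set $D$ separates $A$ from $B$, then the dependence between $A$ and $B$ is bounded by the entropy of the bottleneck $D$.

They also observed that their list is incomplete. A more basic question is whether any list of entropic inequalities could be enough. If a distribution satisfies every bottleneck constraint, must it be close to the model? In the language of network flows, the known inequalities are cut bounds, and what is missing is a matching flow.

In this work we construct that flow. We first extend the inequalities of [1] to a finite family with largest violation $\Delta_{\mathcal G}(P)$. We then prove that

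$$\lim_{n\to\infty}\frac1n\inf_{Q\text{ in the model}}\mathrm{KL}(P^n\|Q)=\Delta_{\mathcal G}(P),$$

together with a single-copy formula whose error depends only on the graph.

The result holds for all graphs in the theory-independent model, which is the model defined by the entire hierarchy of nonfanout inflations. For ordinary latent variables, Bell inequalities can obstruct it. We give a graphical condition that removes the obstruction, and show that it is necessary when each district has at most one latent variable. Our results concern distance to the model and do not decide exact membership.

Section 2 fixes notation. Section 3 states the constraints and their converse, and Section 4 gives two applications. Sections 5 and 6 discuss related work and open questions. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal Inference Background

Let $\mathcal G$ be a DAG with a set $V$ of $N$ observed variables. Each has a finite state space $\mathcal X_v$ of arbitrary size. Latent variables have no parents, which is no loss of generality for ordinary models [8].

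We write $\mathrm{pa}(v)$ for the observed parents of $v$ and $\mathrm{lat}(v)$ for its latent parents. For $T\subseteq V$, let $\mathrm{pa}(T)=\bigcup_{v\in T}\mathrm{pa}(v)$ and $\mathrm{fa}(T)=T\cup\mathrm{pa}(T)$.

Two observed variables are *confounded* if they share a latent parent. The *districts* of $T$ are the connected components of this relation restricted to $T$, and $T$ is *connected* if it has one district. Let $k$ be the largest size of a district of $V$. Let $\nu\ge1$ satisfy $\sum_{\ell\in\mathrm{lat}(v)}(|\mathrm{ch}(\ell)|-1)\le\nu$ for all $v$, where $\mathrm{ch}$ denotes children.

The *classical model* $\mathcal C$ consists of the observed distributions generated by structural equations $X_v=f_v(X_{\mathrm{pa}(v)},U_{\mathrm{lat}(v)},\epsilon_v)$, with all latent and noise variables independent.

For disjoint observed sets, $A$ and $B$ are *$e$-separated* by $C$ upon deleting $D$ if they are $d$-separated by $C$ in the graph with $D$ removed [2].

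#### 2.1.1 Node Splitting and Inflation

Constraints from $e$-separation come from splitting a node into the value $x_v$ that it takes and the value $y_v$ that its children receive [2, 9]. Splitting all nodes gives the following model.

**Definition 1 (Split model).** $Q\in\mathcal S$ if $Q(x)=K(x\mid x)$ for a conditional distribution $K(x\mid y)$ with the following property. For every $T\subseteq V$, the margin $K_T(x_T\mid y)$ depends on $y$ only through $y_{\mathrm{pa}(T)}$, and is the product of the margins on the districts of $T$.

Further constraints arise from copying the mechanisms and rewiring the copies [6]. A *wiring* is a finite set of devices $i$, each with a type $\tau(i)\in V$ and a setting $y_i\in\mathcal X_{\mathrm{pa}(\tau(i))}$. For each latent $\ell$, the devices whose types are children of $\ell$ are partitioned into $\ell$-blocks, each containing at most one device of any type. A block represents one copy of $\ell$, and devices that share a block are *neighbors*. The *standard wiring at $x$* has one device per type, one block per latent, and settings $x_{\mathrm{pa}(v)}$.

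**Definition 2 (Theory-independent model).** A *theory* assigns to each wiring a distribution of outputs $x_i\in\mathcal X_{\tau(i)}$ such that:

1. isomorphic wirings receive the same distribution;
2. the margin on a subset of devices is the distribution assigned to that subset;
3. disjoint subsets with no neighbors between them are independent.

We say $Q\in\mathcal T$ if, in some theory, $Q(x)$ is the probability of output $x$ in the standard wiring at $x$, for every $x$.

This is the inflation formulation [7] of generalized Bayesian networks [4]. It covers classical and quantum latent variables. The definitions give $\mathcal C\subseteq\mathcal T\subseteq\mathcal S$.

### 2.2 Entropies

Logarithms are in base 2. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. We often use *Gibbs' inequality*: if $\kappa\ge0$ and $\sum_a\kappa(a,b)\le1$ for all $b$, then $\mathbb E[-\log\kappa(A,B)]\ge H(A\mid B)$.

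For a model $\mathcal M$, let $\mathrm{KL}(P\|\mathcal M)=\inf_{Q\in\mathcal M}\mathrm{KL}(P\|Q)$. We regard the product $P^n$ as a distribution over the same graph, with state spaces $\mathcal X_v^n$. The *rate* of $P$ is

$$r_{\mathcal M}(P)=\lim_{n\to\infty}\tfrac1n\,\mathrm{KL}(P^n\|\mathcal M).$$

The limit exists by subadditivity, since each of our three models is closed under products.

## 3 Entropic Constraints and Their Converse

### 3.1 Entropic Constraints from Admissible Sequences

Each of our constraints deletes some variables, which form the bottleneck, and orders the others.

**Definition 3 (Admissible sequence).** Let $\sigma=(v_1,\dots,v_r)$ be a possibly empty sequence of distinct observed variables. Let $S_i$ be the district of $\{v_1,\dots,v_i\}$ that contains $v_i$. The sequence is *admissible* if no $v_i$ has a child in $S_i$. The *blanket* of $v_i$ is $Z_i=\mathrm{fa}(S_i)\setminus v_i$.

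For a distribution $P$, define

$$\Delta_\sigma(P)=\sum_iH(v_i\mid Z_i)-H(V),\qquad \Delta_{\mathcal G}(P)=\max_{\sigma\text{ admissible}}\Delta_\sigma(P).$$

A topological order of $V$ is admissible and its blankets consist of predecessors, so $\Delta_{\mathcal G}\ge0$.

**Theorem 4.** (Proof in Appendix B.) *For every $P$, $\Delta_{\mathcal G}(P)\le\mathrm{KL}(P\|\mathcal S)$. In particular, every distribution in $\mathcal C$, $\mathcal T$ or $\mathcal S$ satisfies*

$$\sum_iH(v_i\mid Z_i)\le H(V)\quad\text{for all admissible }\sigma.\tag{1}$$

The table gives four examples.

| Graph | Directed edges | Children of latents | $\sigma$ | Inequality (1) |
|---|---|---|---|---|
| Instrumental | $A\to D\to B$ | $\{D,B\}$ | $(A,B)$ | $I(A:BD)\le H(D)$ |
| Unrelated confounders | $A\leftarrow D\to B$ | $\{A,D\},\{B,D\}$ | $(A,B)$ | $I(A:B\mid D)\le H(D)$ |
| Confounded chain | $A\to X\to Y\to B$ | $\{X,Y\},\{X,B\}$ | $(A,Y,B)$ | $I(A:XYB)+I(X:B\mid Y)\le H(X)$ |
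| Verma | $A\to X\to Y\to B$ | $\{X,B\}$ | $(A,Y,B,X)$ | $I(A:YB)\le I(X:Y)$ |

The first two inequalities follow from [1]. The third appears as Eq. (13) of [5], where it is derived for classical and quantum latents and its validity for no-signalling boxes is left open. In the fourth, the bound of [1] is $H(Y)$ in place of $I(X:Y)$.

The sequences need not be enumerated. Let $b(T)$ be the largest left side of (1) over admissible sequences in $T$. Then $b$ is additive over districts, and for connected $S$,

$$b(S)=\max_{v\in S}\big\{b(S\setminus v)+\mathbf 1[v\notin\mathrm{pa}(S)]\,H(v\mid\mathrm{fa}(S)\setminus v)\big\}.$$

Indeed, an optimal sequence either omits some $v$, or exhausts $S$ and ends in some $v\notin\mathrm{pa}(S)$. Conversely, any $v\notin\mathrm{pa}(S)$ can be appended to an admissible sequence in $S\setminus v$, with a blanket inside $\mathrm{fa}(S)\setminus v$. Computing $\Delta_{\mathcal G}$ therefore takes at most $N2^{k-1}$ conditional entropies.

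### 3.2 The Converse

For admissible $\sigma$, let $P_\sigma(x)=\prod_iP(x_{v_i}\mid x_{Z_i})$, where conditioning on a null event gives the uniform distribution. Then $\Delta_\sigma(P)=\mathbb E_P\log(P/P_\sigma)$. Moving the maximum inside the expectation gives

$$\Gamma_{\mathcal G}(P)=\mathbb E_P\max_\sigma\log\frac{P(X)}{P_\sigma(X)}.$$

**Theorem 5.** (Proof in Appendix B.) *For every $\mathcal G$, all finite state spaces and every $P$,*

$$\Gamma_{\mathcal G}(P)-Nk\le\mathrm{KL}(P\|\mathcal S)\le\mathrm{KL}(P\|\mathcal T)\le\Gamma_{\mathcal G}(P)+N\log\big(3(k\nu+1)\big).$$

*Moreover,*

$$r_{\mathcal S}(P)=r_{\mathcal T}(P)=\Delta_{\mathcal G}(P).$$

The model $\mathcal T$ is defined by infinitely many wirings and is in general not convex. Nevertheless, the distance to it has a closed form up to a bounded error. All nonfanout inflations together add only boundedly many bits to what node splitting detects.

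The idea of the proof is that $\min_\sigma P_\sigma(x)$ is an amount of probability that fits through all the bottlenecks at once. We build mechanisms that produce $x$ with a fixed fraction of this probability and otherwise fall back on a default value.

### 3.3 Classical Latent Variables

A variable $v$ can compute the value of $w$ if it sees the latent parents of $w$, and either sees or can compute the observed parents of $w$.

**Definition 6 (Laminar graph).** Let $\mathrm{sim}(v)$ be the smallest set that contains $v$ and contains every $w$ with

$$\emptyset\ne\mathrm{lat}(w)\subseteq\mathrm{lat}(v)\quad\text{and}\quad\mathrm{pa}(w)\subseteq\mathrm{pa}(v)\cup\mathrm{sim}(v).$$

The graph is *laminar* if every confounded pair $v,w$ has $w\in\mathrm{sim}(v)$ or $v\in\mathrm{sim}(w)$.

This can be checked in polynomial time. The first three graphs in the table are laminar. So are the front-door graph and every chain $A\to X_1\to\dots\to X_r$ with one latent parent for all the $X_i$.

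**Theorem 7.** (Proof in Appendix B.) *If $\mathcal G$ is laminar, then for every $P$,*

$$\Gamma_{\mathcal G}(P)-Nk\le\mathrm{KL}(P\|\mathcal C)\le\Gamma_{\mathcal G}(P)+N\log(6k),\qquad r_{\mathcal C}(P)=\Delta_{\mathcal G}(P).$$

*Moreover, every $Q\in\mathcal S$ satisfies $Q\le(6k)^NQ'$ for some $Q'\in\mathcal C$.*

For the instrumental graph, the theorem gives

$$r_{\mathcal C}(P)=\max\{0,\ I(A:BD)-H(D)\}.$$

For unrelated confounders it gives $\max\{0,\ I(A:B\mid D)-H(D)\}$. In both cases the bottleneck inequality of [1] measures the rate exactly. The last claim of the theorem shows that quantum latents of any dimension stay within $N\log(6k)$ bits of the classical model in a laminar graph.

**Theorem 8.** (Proof in Appendix B.) *Suppose every observed variable has at most one latent parent and $\mathcal G$ is not laminar. Then there are distributions $P$ and $P'$, giving the same entropy to every set of observed variables, with $P'\in\mathcal C$ and $r_{\mathcal C}(P)>1/6$.*

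For these graphs we therefore have a dichotomy. Either the classical rate is $\Delta_{\mathcal G}$, or the entropies do not even determine whether it vanishes.

### 3.4 Relating the Converse to Earlier Entropic Constraints

Let $L(P)$ be a linear combination of entropies. Suppose that $L(P)\le\lambda\,\mathrm{KL}(P\|\mathcal T)+\mu$ for all $P$ on all finite state spaces, with $\lambda\ge0$. Applying this to $P^n$ gives $L\le\lambda\Delta_{\mathcal G}$. So (1) implies every linear entropic inequality whose violation certifies a proportional distance from the model. The same holds with $\mathcal S$ in place of $\mathcal T$, and with $\mathcal C$ when $\mathcal G$ is laminar.

**Proposition 9.** (Proof in Appendix B.)

*(a) If $A$ and $B$ are $e$-separated by $C$ upon deleting $D$, then for every $P$,*

$$I(A:B\mid CD)-H(D)\le\Delta_{\mathcal G}(P).$$

*If $C$ contains no descendant of $D$, then $H(D)$ may be replaced by $H(D\mid C)$. If $A$ also contains none, the left side may be replaced by $I(A:BD\mid C)-H(D\mid C)$.*

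*(b) If $\mathcal G$ is laminar, a distribution that satisfies (1) satisfies every inequality produced by entropic quantifier elimination [3]. This remains true when finitely many valid linear non-Shannon inequalities are added to the elimination.*

Part (a) recovers the $e$-separation inequalities of [1], in their form averaged over $C$. Part (b) replaces the elimination, which is feasible only for very small graphs, by an explicit list.

The condition on distance cannot be dropped in general. In the triangle graph $\Delta_{\mathcal G}$ vanishes identically, although $I(A:B)+I(A:C)\le H(A)$ holds throughout $\mathcal T$ [4].

## 4 Applications

### 4.1 Testing a Causal Model When Units Interfere

Tests of a causal graph usually assume that the $n$ sampled units are independent. This fails when, for example, one person's treatment affects another person's outcome.

Suppose we assume only that the units are exchangeable, and that the $N$ columns of the data set, viewed as vector-valued variables, follow $\mathcal G$. Let $\mathcal M_n$ be the set of such laws for a model $\mathcal M$. Let $\hat P$ be the empirical distribution of the units on $\mathcal X=\prod_v\mathcal X_v$.

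**Proposition 10.** (Proof in Appendix B.) *Fix $t>0$.*

*(a) The test that rejects when*

$$\Delta_{\mathcal G}(\hat P)\ge t+(N+1)|\mathcal X|\,\frac{\log(n+1)}n$$

*has level at most $2^{-nt}$ on $\mathcal S_n$, and hence on $\mathcal T_n$ and $\mathcal C_n$. Its power against $P^n$ tends to 1 if $\Delta_{\mathcal G}(P)>t$.*

*(b) If $\Delta_{\mathcal G}(P)<t$, every sequence of tests with level at most $2^{-nt}$ on $\mathcal T_n$ has power tending to 0 against $P^n$. For laminar graphs the same holds with $\mathcal C_n$.*

Thus the entropic test has the optimal error exponent under interference. In the instrumental graph, no feature of the data gives exponentially strong evidence against the model unless $I(A:BD)>H(D)$.

### 4.2 Quantifying Causal Influence

Given an edge $X\to Y$, form $\mathcal G'$ by replacing it with $X\to W\to Y$ and giving $W$ and $Y$ a new common latent parent. The *minimal mediary entropy* $\mathrm{MME}$ of [1] is the infimum of $H(W)$ over classical models on $\mathcal G'$ that reproduce $P$ with $W$ finite.

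We also define an asymptotic, theory-independent version, treating $W$ as an observed node of $\mathcal G'$. Let $\mathrm{MME}^\infty$ be the infimum of $\liminf_nH(W_n)/n$ over extensions $P_n'$ of $P^n$ by a finite variable $W_n$ such that $\mathrm{KL}(P_n'\|\mathcal T(\mathcal G'))=o(n)$. Let $\mathcal G^-$ be $\mathcal G$ without the edge $X\to Y$.

**Proposition 11.** (Proof in Appendix B.) *For every $P$, $\mathrm{MME}\ge\Delta_{\mathcal G^-}(P)$. If $\Delta_{\mathcal G}(P)=0$, and in particular if $P$ is in the model of $\mathcal G$, then*

$$\mathrm{MME}^\infty=\Delta_{\mathcal G^-}(P).$$

By Proposition 9(a), the first claim implies the lower bound of [1]. The second says that the asymptotic strength of an edge is exactly the largest violation caused by removing it.

## 5 Related Work

This work builds most directly on Finkelstein et al. [1] and on the node-splitting argument of Evans [2]. Our blankets are those of Richardson's ordered local Markov property [10], extended to deletions and to orders that need not be topological. The functions $q_T$ in the proofs are the factors of Tian and Pearl [11].

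Earlier completeness results are of a different kind. Sachs et al. [17] compute all constraints at fixed cardinalities for a class of graphs with one latent per district. Pearl's inequalities characterize the theory-independent instrumental model [18, Appendix C]. The entropy cone is known for the instrumental graph and some other small graphs [3, 4, 5]. Membership in such a cone says that some model distribution has nearly the entropies of $P$, and does not bound the distance of $P$ from the model. We know of no earlier formula for that distance covering all graphs and cardinalities.

Several ideas are borrowed. Relative entropy as a measure of incompatibility was studied by van Dam, Gill and Grünwald [12]. Our envelopes adapt the sub-no-signalling correlations of Lancien and Winter [13] to directed edges and independent sources. Lemma 14 follows the local lemma induction for Shearer's measure [14]. Lemma 15 is random coding with alterations, in the spirit of coordination theory [15]. Laminarity resembles the partially nested information structures of team theory [16]. Theorem 8 uses inner-product correlations as in [21], and Proposition 10 uses the method of types [20].

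## 6 Conclusion

A finite family of bottleneck inequalities determines the asymptotic distance to the theory-independent model of every hidden variable DAG, and to the classical model of every laminar one. Their pointwise form determines the single-copy distance up to a constant.

Two questions remain open. The first is to extend the dichotomy of Theorem 8 to variables with several latent parents. The second is to compute the classical rate for the graphs of Theorem 8, where the answer must involve more than entropies.

## Appendix A: Envelopes

An *envelope* is a family $(m_T)_{T\subseteq V}$ of nonnegative functions, where $m_T$ depends only on $x_{\mathrm{fa}(T)}$, such that:

- **(E1)** $m_\emptyset=1$, and $m_T$ is the product of the $m_S$ over the districts $S$ of $T$;
- **(E2)** $m_T\le m_{T\setminus v}$ for all $v\in T$;
- **(E3)** $\sum_{x_v}m_T\le m_{T\setminus v}$ whenever $v\in T$ has no child in $T$.

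In (E3), the right side does not depend on $x_v$.

**Lemma 12.** *(a) If $Q\in\mathcal S$ has kernel $K$, then $q_T(x)=K_T(x_T\mid x)$ is an envelope, with $q_V=Q$ and equality in (E3).*

*(b) For any $P$, the functions $m^P_T=\min_\sigma P_\sigma$, with $\sigma$ ranging over admissible sequences in $T$, form an envelope.*

*Proof.* (a) Property (E1) is part of Definition 1. Properties (E2) and (E3) hold because $K_{T\setminus v}$ is a margin of $K_T$, and because $K_T$ does not depend on $y_v$ when $v$ has no child in $T$.

(b) A sequence in $T$ is admissible exactly when its restrictions to the districts of $T$ are, and restriction leaves blankets unchanged. This gives (E1). Enlarging $T$ allows more sequences, which gives (E2).

For (E3), fix all coordinates except $x_v$ and let $\sigma$ attain $m^P_{T\setminus v}$. The sequence $(\sigma,v)$ is admissible. If $Z$ is the blanket of $v$ in it, then $m^P_T\le m^P_{T\setminus v}\,P(x_v\mid x_Z)$. Now sum over $x_v$. ∎

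Given an envelope $m$, a connected set $S$ and $v\in S\setminus\mathrm{pa}(S)$, put $\kappa_{v,S}=m_S/m_{S\setminus v}$, with $0/0=0$. This is a function of $x_{\mathrm{fa}(S)}$, and $\sum_{x_v}\kappa_{v,S}\le1$ by (E3).

**Lemma 13.** *If $m$ is an envelope and $\sigma$ is an admissible sequence in $T$, then $m_T\le\prod_i\kappa_{v_i,S_i}$. Hence $\mathbb E_P[-\log m_T]\ge\sum_iH(v_i\mid Z_i)$ for every $P$.*

*Proof.* Let $T_i=\{v_1,\dots,v_i\}$. By (E1),

$$m_{T_i}=m_{S_i}\,m_{T_i\setminus S_i},\qquad m_{T_{i-1}}=m_{S_i\setminus v_i}\,m_{T_i\setminus S_i}.$$

So $m_{T_i}=\kappa_{v_i,S_i}m_{T_{i-1}}$. By (E2), $m_T\le m_{T_r}$, which proves the first claim. The second is Gibbs' inequality. ∎

**Lemma 14.** *For every envelope $m$ there is $Q\in\mathcal T$ with $Q\ge(3(k\nu+1))^{-N}m_V$.*

*Proof.* Let $\theta=1/(k\nu+1)$ and $\varepsilon=\theta/3$. We construct a theory in which devices may abstain.

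*Weights.* Consider a set $I$ of devices that is connected under the neighbor relation. Call it *faithful* if its types are distinct, and any two of its devices whose types share a latent $\ell$ lie in the same $\ell$-block. A faithful set has at most $k$ devices.

Put $w_I(x_I)=\varepsilon^{|I|}m_{\tau(I)}(z)$ if $I$ is faithful and some $z\in\mathcal X_{\mathrm{fa}(\tau(I))}$ satisfies

$$z_{\tau(i)}=x_i\quad\text{and}\quad z_{\mathrm{pa}(\tau(i))}=y_i\quad\text{for all }i\in I.$$

Such a $z$ is unique. Otherwise put $w_I(x_I)=0$. For an arbitrary set of devices, multiply the weights of its connected components.

For connected $I$ and $i\in I$, we claim that

$$\sum_{x_i}w_I\le\varepsilon\,w_{I\setminus i}.\tag{2}$$

We may assume that some term is nonzero, with witness $z$. The components of $I\setminus i$ are then faithful and correspond to the districts of $\tau(I\setminus i)$. Hence $w_{I\setminus i}=\varepsilon^{|I|-1}m_{\tau(I\setminus i)}(z)$. If $\tau(i)$ has a child in $\tau(I)$, that child's setting fixes $x_i$, so only one term is nonzero and (E2) applies. Otherwise (E3) applies.

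*Positivity.* For disjoint sets of devices $I$ and $J$, define

$$F(x_I;J)=\sum_{L\subseteq J}(-1)^{|L|}\sum_{x_L}w_{I\cup L}(x_I,x_L).$$

This will be the probability that $I$ outputs $x_I$ and all of $J$ abstains. For $j\notin I\cup J$,

$$F(x_I;J\cup j)=F(x_I;J)-\sum_{x_j}F(x_I,x_j;J).\tag{3}$$

We show by induction on $|J|$ that for all $I$, $x_I$ and $i\notin I\cup J$,

$$F(x_I;J)\ge0,\qquad\sum_{x_i}F(x_I,x_i;J)\le\theta F(x_I;J).\tag{4}$$

By (3) and the induction hypothesis, every $J'\subseteq J$ satisfies

$$(1-\theta)^{|J\setminus J'|}F(x_I;J')\le F(x_I;J)\le F(x_I;J').\tag{5}$$

Taking $J'=\emptyset$ gives $0\le F(x_I;J)\le w_I(x_I)$, and so the first part of (4).

For the second part, let $I_0$ be the component of $i$ in $I\cup i$. If $|I_0|>k$, then $w_{I\cup i}=0$ and the sum vanishes. Otherwise obtain $J'$ from $J$ by removing the neighbors of $I_0$, of which there are at most $k\nu$. Then

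$$F(x_I,x_i;J')=w_{I_0}F(x_{I\setminus I_0};J'),\qquad F(x_I;J')=w_{I_0\setminus i}F(x_{I\setminus I_0};J').$$

Using (5), then (2), then (5) again,

$$\sum_{x_i}F(x_I,x_i;J)\le\varepsilon F(x_I;J')\le\varepsilon(1-\theta)^{-k\nu}F(x_I;J).$$

Since $(1-\theta)^{-k\nu}=(1+1/(k\nu))^{k\nu}<3$, this proves (4).

*The theory.* In a wiring with device set $\Omega$, give probability $F(x_I;\Omega\setminus I)$ to the outcome in which $I$ outputs $x_I$ and the other devices abstain. By (3), summing out a device gives the same formula for the smaller wiring. In particular, the total mass is $w_\emptyset=1$. Isomorphism invariance and independence are inherited from the weights.

Finally, let an abstaining device output a default symbol determined by its type. This preserves the conditions of Definition 2. In the standard wiring at $x$, the output $x$ has probability at least $w_\Omega(x)=\varepsilon^Nm_V(x)$. ∎

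**Lemma 15.** *If $\mathcal G$ is laminar, then for every envelope $m$ there is $Q\in\mathcal C$ with $Q\ge(6k)^{-N}m_V$.*

*Proof.* *Structure.* Each set $\mathrm{sim}(v)$ is connected, and $\mathrm{fa}(\mathrm{sim}(v))=\mathrm{pa}(v)\cup\mathrm{sim}(v)$. If $w\in\mathrm{sim}(v)$, then $\mathrm{lat}(w)\subseteq\mathrm{lat}(v)$, and $\mathrm{sim}(w)\subseteq\mathrm{sim}(v)$ by minimality.

Suppose $v\ne w$, and that $\mathrm{sim}(v)$ and $\mathrm{sim}(w)$ intersect or are joined by a confounded pair. Then $v$ and $w$ are confounded, so one of the two sets contains the other.

Let $\mathcal L=\{\mathrm{sim}(v):v\in V\}$. It follows that the districts of the union of any subfamily of $\mathcal L$ are the maximal members of that subfamily.

Put $\varepsilon=1/(3k)$. For $S\in\mathcal L$, let $S^\circ$ be the union of the members strictly inside $S$. Let $p_S=\varepsilon\,m_S/m_{S^\circ}$, with $0/0=0$. By (E2), $0\le p_S\le\varepsilon$.

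If $\mathcal J\subseteq\mathcal L$ is closed downward under inclusion and has union $T$, then

$$\prod_{S\in\mathcal J}p_S=\varepsilon^{|\mathcal J|}m_T.\tag{6}$$

This follows by induction, removing a maximal member and using (E1).

*The model.* For each $S\in\mathcal L$ and $z\in\mathcal X_{\mathrm{fa}(S)}$, toss an independent coin $\xi_S(z)$ with success probability $p_S(z)$. Choose $w$ with $S=\mathrm{sim}(w)$. Store the coins of $S$ in a latent parent of $w$, or in the noise of $w$ if it has none. Every $v$ can then read the coins of all $S\subseteq\mathrm{sim}(v)$.

Say that $v$ *accepts* $z\in\mathcal X_{\mathrm{fa}(\mathrm{sim}(v))}$ if $\xi_S(z_{\mathrm{fa}(S)})=1$ for all members $S\subseteq\mathrm{sim}(v)$. If exactly one accepted $z$ agrees with the values of $\mathrm{pa}(v)$, then $v$ outputs $z_v$. Otherwise it outputs a default symbol.

*The probability of $x$.* Assume $m_V(x)>0$. Let $E$ be the event that $\xi_S(x_{\mathrm{fa}(S)})=1$ for all $S\in\mathcal L$. By (6), $\Pr(E)\ge\varepsilon^Nm_V(x)$.

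A *rival* for $v$ is an accepted $z$ that agrees with $x$ on $\mathrm{pa}(v)$ but not everywhere. If $E$ holds and there are no rivals, the output is $x$, by induction along a topological order.

Fix $v$, and let $h\le k$ be the number of members of $\mathcal L$ contained in $\mathrm{sim}(v)$. For a possible rival $z$, let $\mathcal J$ consist of those members $S$ with $z_{\mathrm{fa}(S)}=x_{\mathrm{fa}(S)}$, and let $T$ be their union. The family $\mathcal J$ is closed downward and omits $\mathrm{sim}(v)$. By (6),

$$\Pr(v\text{ accepts }z\mid E)=\varepsilon^{h-|\mathcal J|}\,\frac{m_{\mathrm{sim}(v)}(z)}{m_T(x)}.$$

All $z$ with this $\mathcal J$ agree with $x$ outside $R=\mathrm{sim}(v)\setminus(\mathrm{pa}(v)\cup\mathrm{fa}(T))$. No member of $R$ has a child in $T$. Applying (E2), and then (E3) to $R$ in reverse topological order,

$$\sum_{z_R}m_{\mathrm{sim}(v)}(z)\le\sum_{z_R}m_{T\cup R}(z)\le m_T(x).$$

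Given $E$, the expected number of rivals for $v$ is therefore at most

$$\sum_{\mathcal J}\varepsilon^{h-|\mathcal J|}\le\varepsilon(1+\varepsilon)^{h-1}<\frac1{2k}.$$

So, given $E$, each district is free of rivals with probability at least $1/2$. Different districts use independent coins. Hence $Q(x)\ge2^{-N}\varepsilon^Nm_V(x)$. ∎

## Appendix B: Proofs

**Proof of Theorem 4**

Lemma 13 with $T=V$ shows that every envelope $m$ satisfies

$$\Delta_{\mathcal G}(P)\le\mathbb E_P\log(P/m_V).\tag{7}$$

Apply this to the envelope of any $Q\in\mathcal S$. ∎

**Proof of Theorems 5 and 7**

By definition, $\Gamma_{\mathcal G}(P)=\mathbb E_P\log(P/m^P_V)$. The upper bounds follow by applying Lemmas 14 and 15 to $m^P$. The last claim of Theorem 7 is Lemma 15 applied to the envelope of $Q$.

For the lower bound, take $Q\in\mathcal S$ with $\mathrm{KL}(P\|Q)<\infty$, and form the functions $\kappa_{v,S}$ from its envelope. On the support of $P$, let

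$$\rho_{v,S}(x)=\frac{\kappa_{v,S}(x)}{P(x_v\mid x_{\mathrm{fa}(S)\setminus v})}.$$

Then $\mathbb E_P\rho_{v,S}\le1$. By Lemma 13, every admissible $\sigma$ satisfies

$$\frac Q{P_\sigma}\le\prod_i\rho_{v_i,S_i}\le\prod_{v\in V}\Big(1+\sum_S\rho_{v,S}\Big).$$

The last expression does not depend on $\sigma$, and each sum in it has at most $2^{k-1}$ terms. Jensen's inequality gives

$$\Gamma_{\mathcal G}(P)-\mathrm{KL}(P\|Q)=\mathbb E_P\max_\sigma\log\frac Q{P_\sigma}\le N\log(1+2^{k-1})\le Nk.$$

For the rates, let $X^{(1)},\dots,X^{(n)}$ be independent draws from $P$. Then

$$\frac1n\Gamma_{\mathcal G}(P^n)=\mathbb E\max_\sigma\frac1n\sum_{j=1}^n\log\frac{P(X^{(j)})}{P_\sigma(X^{(j)})}.$$

The summands are bounded and there are finitely many $\sigma$. By the law of large numbers, this tends to $\Delta_{\mathcal G}(P)$. The additive constants do not depend on $n$, so the rates follow. ∎

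**Proof of Theorem 8**

*The distributions.* Take confounded $v,w$ with $v\notin\mathrm{sim}(w)$ and $w\notin\mathrm{sim}(v)$. Name them so that $v$ precedes $w$ in a fixed topological order. All members of their district $S$ have the same single latent parent.

Every $u\in S\setminus\mathrm{sim}(w)$ has an observed parent outside $\mathrm{fa}(\mathrm{sim}(w))$. Start from $v$ and follow such parents until we leave $S$. This gives a directed path $\pi_v$ that starts outside $S$, ends at a parent of $v$, and avoids $v$, $w$ and $\mathrm{pa}(w)$. In the same way we obtain a path $\pi_w$ that starts outside $S$, ends at a parent of $w$, and avoids $v$, $w$ and $\mathrm{pa}(v)$.

Let $\alpha,\beta\in\mathbb F_2^5$ and $a\in\mathbb F_2$ be independent and uniform. Put

$$b=a+g(\alpha,\beta),\qquad g(\alpha,\beta)=\alpha_0+\beta_0+\sum_{j=1}^4\alpha_j\beta_j.$$

Under $P$, the nodes of $\pi_v$ hold $\alpha$, the nodes of $\pi_w$ hold $\beta$, and nodes on both paths hold both. Also $X_v=a$ and $X_w=b$. All other variables are constant. Define $P'$ in the same way with $b=a+\alpha_0+\beta_0$.

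In both cases any three of $\alpha,\beta,a,b$ are independent and uniform, and the four together have entropy 11. So $P$ and $P'$ have the same entropies.

To realize $P'$ classically, generate $\alpha$ and $\beta$ at the starts of the paths and copy them along. Set $a=U+\alpha_0$ and $b=U+\beta_0$ for a uniform latent bit $U$.

*Reduction to the pair $v,w$.* Let $Q\in\mathcal C$ be a distribution on $n$-tuples. Its envelope is

$$q_T(x)=\Pr\big[f_u(x_{\mathrm{pa}(u)},U_{\mathrm{lat}(u)},\epsilon_u)=x_u\text{ for all }u\in T\big].$$

Let $\eta_u$ be the entropy under $P$ of $u$ given all its predecessors. Then $\sum_{u\in V}\eta_u=H(V)$. Also $\sum_{u\in S}\eta_u=1$, because $v$ is the only member of $S$ that its predecessors do not determine.

For each other district $S'$, apply Lemma 13 to its topological order. This gives $\mathbb E_{P^n}[-\log q_{S'}]\ge n\sum_{u\in S'}\eta_u$. By (E1), (E2) and Jensen's inequality,

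$$\mathrm{KL}(P^n\|Q)\ge\mathbb E_{P^n}[-\log q_S]-n\ge-\log\omega,\qquad\omega=2^n\,\mathbb E_{P^n}q_{\{v,w\}}.$$

*Bounding $\omega$.* From now on $\alpha,\beta,a$ denote $n$-tuples, and $g$ acts coordinatewise. On the support of $P^n$, the parents of $v$ hold only $\alpha$ and constants. The parents of $w$ hold only $\beta$, constants and possibly $a$. Therefore $\omega$ is an average, over the latent and noise variables, of quantities

$$\sum_{a\in\mathbb F_2^n}\Pr\big[\alpha\in A_a,\ g(\alpha,\beta)=h_a(\beta)\big].$$

Here the sets $A_a$ partition the values of $\alpha$, and the $h_a$ are arbitrary functions.

Expand the indicator of the equality as $2^{-n}\sum_{s\in\mathbb F_2^n}(-1)^{s\cdot(g+h_a)}$. Consider the kernel $(-1)^{s\cdot g(\alpha,\beta)}$ as an operator on $L^2$ of the uniform measure. Up to row and column signs, it is a tensor product of averaging operators and $|s|$ Hadamard kernels of order 16, where $|s|$ is the Hamming weight. Its norm is therefore $4^{-|s|}$.

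By the Cauchy–Schwarz inequality, each quantity above is at most

$$2^{-n}\sum_a\sqrt{\Pr(A_a)}\ \sum_s4^{-|s|}\le2^{-n/2}(5/4)^n.$$

Hence $r_{\mathcal C}(P)\ge\frac12-\log\frac54>\frac16$. ∎

**Proof of Proposition 9**

By the argument at the start of Section 3.4, it suffices to bound each violation by the distance to the relevant model, with factor 1 in (a) and any fixed factor in (b).

(a) Let $q$ be the envelope of $Q\in\mathcal S$. For each value $d$ of $D$, let $Q_d$ be $q_{V\setminus D}$ evaluated at $x_D=d$. Equality in (E3) shows that $Q_d$ is a distribution. It also shows that the margin of $Q_d$ on any set $T$ that is closed under observed ancestors in $\mathcal G-D$ is $q_T$.

Take $T$ to be $A\cup B\cup C$ together with its observed ancestors in $\mathcal G-D$. By the moralization criterion [22], $C$ separates $A$ from $B$ in the moral graph of $T$ and its latent parents. For a district $S$ of $T$, any two members of $\mathrm{fa}(S)\setminus D$ are adjacent in that graph or are joined through latent nodes only. So no factor $q_S$ involves both sides of the separation, and $A\perp B\mid C$ under $Q_d$.

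By (E2), $Q(a,b,c,d)\le Q_d(c)\,Q_d(a\mid c)\,Q_d(b\mid c)$. Data processing and Gibbs' inequality give

$$\mathrm{KL}(P\|Q)\ge H(C\mid D)+H(A\mid CD)+H(B\mid CD)-H(ABCD)=I(A:B\mid CD)-H(D).$$

If $C$ contains no descendant of $D$, then $Q_d(c)$ does not depend on $d$, and $H(C\mid D)$ becomes $H(C)$. If $A$ also contains none, then $H(A\mid CD)$ becomes $H(A\mid C)$. These changes give the two stronger forms.

(b) The elimination derives $L\le0$ from universally valid linear inequalities and from equations $I_j=0$, where the $I_j$ are the conditional mutual informations of $d$-separations in $\mathcal G$. By Farkas' lemma, there is $\lambda\ge0$ such that $L\le\lambda\sum_jI_j$ for every finite joint distribution of the observed and latent variables.

Every $Q\in\mathcal C$ is the margin of some $\tilde Q$ that is Markov to $\mathcal G$ and has finite latents [19]. If $\mathrm{KL}(P\|Q)<\infty$, put $\tilde P(x,u)=P(x)\tilde Q(u\mid x)$. Since $\tilde Q$ satisfies each independence, data processing and Gibbs' inequality give

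$$I_j(\tilde P)\le\mathrm{KL}(\tilde P\|\tilde Q)=\mathrm{KL}(P\|Q).$$

So $L(P)$ is at most a fixed multiple of $\mathrm{KL}(P\|\mathcal C)$. ∎

**Proof of Proposition 10**

(a) Let $Q\in\mathcal S_n$. Let $R$ be uniform on the set $\mathcal E$ of data sets with a given empirical distribution $\hat P$. The margin of $R$ on any $Z\subseteq V$ is uniform on a type class. The standard bounds on the size of a type class [20] give

$$nH_{\hat P}(Z)-|\mathcal X|\log(n+1)\le H_R(Z)\le nH_{\hat P}(Z).$$

Exchangeability makes $Q$ constant on $\mathcal E$. By Theorem 4,

$$-\log Q(\mathcal E)=\mathrm{KL}(R\|Q)\ge n\Delta_{\mathcal G}(\hat P)-N|\mathcal X|\log(n+1).$$

There are at most $(n+1)^{|\mathcal X|}$ empirical distributions, and summing over the rejected ones gives the level. The claim about power follows because $\hat P\to P$ and $\Delta_{\mathcal G}$ is continuous.

(b) Apply Lemma 14, or Lemma 15 in the laminar case, to the envelope $m^{P^n}$. Use constant $n$-tuples as default symbols. The envelope and both constructions are invariant under permutations of the units, so the resulting law $Q_n$ is exchangeable.

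Choose $t'$ with $\Delta_{\mathcal G}(P)<t'<t$. By the law of large numbers, $Q_n\ge c\,2^{-nt'}P^n$ on a set whose $P^n$-probability tends to 1, where $c>0$ depends only on $\mathcal G$. The power is therefore at most $o(1)+c^{-1}2^{n(t'-t)}$. ∎

**Proof of Proposition 11**

*Lower bounds.* Let $P'$ extend $P$ by $W$, and let $Q'\in\mathcal S(\mathcal G')$ have envelope $q'$. For $T\subseteq V$, put

$$m_T(x)=\sum_wP'(w)\,q'_T(x,w).$$

Only the factor of the district containing $Y$ depends on $w$. So (E1) survives the averaging, as do (E2) and (E3), and $m$ is an envelope for $\mathcal G^-$.

By (E2), $m_V(x)\ge\sum_wP'(w)Q'(x,w)$. Inequality (7) and the log-sum inequality give

$$\Delta_{\mathcal G^-}(P)\le\mathrm{KL}(P'\|Q')+H(W).$$

Taking $Q'=P'$ bounds $\mathrm{MME}$. Applying the inequality to extensions of $P^n$ bounds $\mathrm{MME}^\infty$.

*Upper bound.* Let $P'$ extend $P$ by a finite $W$ that is independent of $V$ and has $H(W)=\Delta_{\mathcal G^-}(P)$. Adding $W$ to a blanket then changes no conditional entropy. Let $\sigma$ be admissible in $\mathcal G'$.

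If $\sigma$ omits $W$, it is admissible in $\mathcal G^-$, with the same blankets apart from $W$. Thus $\Delta_\sigma(P')\le\Delta_{\mathcal G^-}(P)-H(W)=0$.

If $\sigma$ contains $W$, then $Y$ cannot precede $W$, since $Y$ is a child of $W$ confounded with it. So whenever $Y\in S_i$ we also have $W\in S_i$. In that case $X\in\mathrm{fa}(S_i)$ and $v_i\ne X$. It follows that $\sigma$ with $W$ removed is admissible in $\mathcal G$, with the same blankets apart from $W$. Thus $\Delta_\sigma(P')\le\Delta_{\mathcal G}(P)=0$.

Hence $\Delta_{\mathcal G'}(P')=0$. By Theorem 5, $\mathrm{KL}((P')^n\|\mathcal T(\mathcal G'))=o(n)$, so $\mathrm{MME}^\infty\le H(W)=\Delta_{\mathcal G^-}(P)$. ∎
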